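# THE COMPLEXITY OF THE REVERSE SELECTIVE CENTER LOCATION PROBLEM ON MINOR-CLOSED CLASSES OF NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the reverse selective center problem, the edges of a network are shortened, at a cost, to bring selected customers close to a given facility. We classify this problem on every minor-closed class of graphs. Under the weighted rectilinear norm with arbitrary modification bounds, there are four cases: polynomial, quasi-polynomial, weakly $\mathcal{NP}$-hard and strongly $\mathcal{NP}$-hard. Explicit families of minors separate them. Under the Exponential Time Hypothesis, the second case is neither polynomial nor $\mathcal{NP}$-hard. In particular, under this hypothesis, the optimal running time on networks that are one vertex away from a forest is $I^{\Theta(\log I)}$ for input size $I$. Under the sum-type Hamming distance with uniform bounds, the classification is the same, except that the second case becomes polynomial.

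**Keywords:** Center Location Problems, Reverse Optimization, Graph Minors, Parametric Optimization, Time Complexity.

**MSC:** 90C27; 90B80; 90C35; 05C83; 68Q25.

## 1. INTRODUCTION

A facility that has already been built can rarely be moved, but the network around it can be improved. Reverse center problems ask how to spend money on shortening edges so that the farthest customer comes close to the facility. On a tree, each customer has one route, and only the reductions have to be chosen. On other networks, routes and reductions must be chosen together. The basic question is on which networks this can still be done efficiently.

In 1994, Berman et al. [1] showed that the problem is $\mathcal{NP}$-hard on general graphs under the rectilinear norm. Zhang et al. [18] solved it on trees in $O(n^2\log n)$ time, and Nguyen [15] treated vertex-weighted trees with uniform costs. For general networks, Zhang et al. [19] obtained a polynomial algorithm under the Chebyshev norm and logarithmic inapproximability under the rectilinear norm. Pseudo-polynomial methods for related problems on graphs of bounded treewidth appear in [11, 12].

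Etemad and Alizadeh [5] studied the selective model, in which the customers form an arbitrary vertex subset. Under the sum-type Hamming distance they proved $\mathcal{NP}$-hardness on paths, and therefore turned to uniform modification bounds on trees. They proposed cacti, cycles, wheels, unicyclic graphs and other cost norms for further study.

In this paper, we answer this question for all minor-closed classes, under the rectilinear norm and under the uniform-bound Hamming distance (Theorem 2.1). Under both costs, cycles, unicyclic graphs and wheels are polynomial, while cacti are weakly $\mathcal{NP}$-hard. Under the rectilinear norm, a division into polynomial and $\mathcal{NP}$-hard classes is impossible unless the Exponential Time Hypothesis (ETH) fails. We identify exactly the classes that lie in between.

We rely on the structure theorem for bridge-depth of Bougeret et al. [3]. Quasi-polynomial bounds on the number of pieces of parametric shortest paths are due to Gusfield [9] and Carstensen [4]; see also [7, 14]. Our lower bounds borrow from [4, 14] the idea of extracting digits recursively, and the register construction in Subsection 4.3 is modeled on theirs. Counting parameter regions round by round, as in Lemma 3.3, is in the spirit of Mulmuley [13].

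Section 2 defines the models and states the classification. Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. PROBLEM DEFINITION AND PRELIMINARIES

Let $G$ be a connected simple graph with $n$ vertices, a facility $s$ and a customer set $\mathcal V_c$. Each edge $e$ has a length $\ell(e)$, a bound $0\le u(e)\le\ell(e)$ and a cost coefficient $c(e)\ge0$, all rational. A modification $y$ with $0\le y\le u$ has objective value
$$\mathcal F(y)=\max_{v\in\mathcal V_c}d_{\ell-y}(s,v).$$
We consider two cost functions:

(i) the *rectilinear cost* $\sum_e c(e)y(e)$;

(ii) the *uniform-bound Hamming cost* $\sum_{e:\,y(e)>0}c(e)$, where $u(e)=\rho$ for all $e$.

As in [5], the model $\mathrm{RSCP_{o-b}}$ minimizes the cost subject to $\mathcal F(y)\le\lambda$. The model $\mathrm{RSCP_{b-c}}$ minimizes $\mathcal F(y)$ within a budget $\mathcal B$.

Our lower bounds concern their common decision version, and our algorithms solve $\mathrm{RSCP_{o-b}}$. This suffices for both models. Indeed, the optimum of $\mathrm{RSCP_{b-c}}$ is the value of a linear program on a spanning tree in case (i), and a path length minus a multiple of $\rho$ in case (ii). It has polynomial encoding length, so bisection on $\lambda$ and continued fractions recover it.

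The *fan* $\mathsf F_h$ consists of a path on $h$ vertices, called the rim, and a hub joined to each rim vertex by a spoke. We need three further families:

- The *triangle chain* $\mathsf T_h$ is a path with $h$ edges, each completed to a triangle by a new vertex.
- The *subdivided fan* $\mathsf S_h$ is $\mathsf F_h$ with every spoke subdivided once.
- The *fan tree* $\mathsf B_h$ is a complete binary tree of height $h$ in which every leaf is the hub of its own copy of $\mathsf F_h$.

Let $I$ denote the input size. Our main result is the following.

**Theorem 2.1.** *Let $\mathcal G$ be a fixed minor-closed class. Under the rectilinear cost, both models behave as follows on $\mathcal G$.*

*(a) If $\mathcal G$ omits some triangle chain, some subdivided fan and some fan tree, they are solvable in polynomial time.*

*(b) If $\mathcal G$ omits some triangle chain but contains all subdivided fans or all fan trees, they are solvable in time $2^{(\log n)^{O(1)}}I^{O(1)}$. They are not solvable in time $I^{o(\log I)}$ unless ETH fails.*

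*(c) If $\mathcal G$ contains all triangle chains but omits some planar graph, they are $\mathcal{NP}$-hard and, for integer lengths and bounds, solvable in pseudo-polynomial time.*

*(d) If $\mathcal G$ contains all planar graphs, they are strongly $\mathcal{NP}$-hard.*

*Under the uniform-bound Hamming cost, both models are polynomial in cases (a) and (b), and statements (c) and (d) remain true.*

Implicit constants may depend on the class. We assume $h\ge3$ throughout.

We recall the following from [3, Sections 3 and 4]. A *tree of bridges* is a subtree, possibly a single vertex, all of whose edges are bridges. The *bridge-depth* $\mathrm{bd}$ is zero for the empty graph and is the maximum over the components for a disconnected graph. For connected $G$,
$$\mathrm{bd}(G)=1+\min_R\mathrm{bd}(G-V(R)),$$
where $R$ ranges over the trees of bridges. Bridge-depth is minor-monotone and is at least the treewidth. It is bounded by a function of the largest $t$ for which $G$ has a *necklace*: disjoint connected sets $V_1,\dots,V_{t+1}$ with at least two edges between consecutive sets.

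**Lemma 2.2.** *For fixed $h$, graphs without a $\mathsf T_h$ minor have bounded bridge-depth and polynomially many simple paths.*

*Proof.* In a necklace, $V_{2i-1}\cup V_{2i}$ contains a cycle meeting both sets. It contracts to a triangle in which the connections to the preceding and following sets use different corners. Thus a necklace with $t=2h$ yields $\mathsf T_h$, and the first claim follows.

If $R$ is a tree of bridges in a connected graph, each component of $G-V(R)$ has exactly one neighbor in $R$. A simple path therefore consists of at most one subpath of $R$ and at most two paths of $G-V(R)$. Induction on bridge-depth gives the second claim. □

For $z\ge\ell(e)-u(e)$, let $\varphi_e(z)$ be the cost of reducing $e$ by $\max\{\ell(e)-z,0\}$. For smaller $z$, put $\varphi_e(z)=\infty$. By considering a shortest path tree, we can write $\mathrm{RSCP_{o-b}}$ as
$$\text{minimize}\ \sum_{v\ne s}\varphi_{\sigma(v)v}(\pi_v-\pi_{\sigma(v)})\quad\text{subject to}\quad \pi_s=0,\ \ \pi_v\le\lambda\ (v\in\mathcal V_c).\tag{1}$$
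Here $\sigma$ is the parent function of a spanning tree rooted at $s$. We call $\pi_v$ the *potential* of $v$.

**Lemma 2.3.** *Suppose that each potential must be taken from a given list of at most $K$ values. On graphs of bounded treewidth, (1) is then solvable with $(nK)^{O(1)}$ operations, even with additional vertex costs $g_v(\pi_v)$.*

*Proof.* Label each vertex by its potential, parent and depth. Require its depth to exceed that of its parent by one. Every constraint and cost involves one vertex or two adjacent vertices, so dynamic programming over a tree decomposition [2] applies. □

The *position* of a number relative to a finite set of marked values records whether it is below, at or above each of them.

**Lemma 2.4.** *Consider a family of vectors in $\mathbb R^n$ in which no difference of two members has signs $+,-,+$ at three increasing coordinates. Relative to $q\ge1$ marked values, the family has $O(n^2q^2)$ position vectors.*

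*Proof.* Encode $z$ by the set of true inequalities $z_i>a$ and $z_i\ge a$ with $a$ marked. Two inequalities in one coordinate cannot be shattered. Three in distinct coordinates cannot show both truth patterns $101$ and $010$. The Sauer–Shelah lemma [17] says that a family on $m$ elements that shatters no triple has $O(m^2)$ members. □

## 3. OPTIMAL ALGORITHMS

### 3.1. The problem under the sum-type Hamming distance

Every modified edge may be shortened by the full amount $\rho$. Hence we may restrict $\pi_v$ to the values $\ell(P)-j\rho$, where $P$ is a simple $s$–$v$ path and $0\le j<n$. If $\mathsf T_h$ is excluded, Lemmas 2.2 and 2.3 give a polynomial algorithm.

Lemma 2.3 also gives the algorithms for case (c). Excluding a planar minor bounds the treewidth [16]. For integer $\ell$ and $u$, it suffices to use the potentials in $\mathbb Z\cup(\lambda+\mathbb Z)$ between $0$ and $\sum_e\ell(e)$. This is clear for the Hamming cost. For the rectilinear cost, fix the optimal tree and restrict each potential difference to $[\ell(e)-u(e),\ell(e)]$. A vertex of the resulting linear program has the required form. We obtain

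**Theorem 3.1.** *If a fixed triangle chain is excluded as a minor, the uniform-bound Hamming problem is polynomial. If a fixed planar graph is excluded, the problem with integer lengths and bounds is pseudo-polynomial under either cost.*

### 3.2. The problem under the rectilinear norm: a quasi-polynomial algorithm

We first arrange that $\ell(e)-u(e)>0$ for all $e$. Scale all data to integers, choose $\eta>0$ with $n\eta(1+\sum_e c(e))<1$, and add $\eta$ to each length and $n\eta$ to $\lambda$. Feasible modifications stay feasible.

Conversely, take a feasible tree solution of the new instance and increase every reduction by $n\eta$, or up to its bound. On each customer path, either some edge shrinks by $n\eta$, or all edges reach their bounds and the unperturbed length is an integer below $\lambda+1$. The result is feasible for the old instance, and its cost has grown by less than one. The optimal cost of each tree in the old instance is an integer. Hence an optimal new tree is an optimal old tree, and a linear program recovers its reductions.

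Potentials now increase strictly from parent to child, so acyclicity is automatic.

**Subproblems.** For $A\subseteq V(G)\setminus\{s\}$, let $\partial A$ be its set of outside neighbors. A subproblem on $A$ is specified by potentials $t\in\mathbb R^{\partial A}$ and a set $D$ of *exit arcs* from $A$ to $\partial A$, at most one entering each vertex. A solution chooses a parent and a potential for every vertex of $A$, respecting the customer bounds. It pays $\varphi$ on the parent arcs and exit arcs, which we call *used*.

Number the vertices. The *key* of a solution is the vector $(\text{cost},\sigma,\pi)$. The feasible solution with the lexicographically least key is *canonical*. It exists whenever the subproblem is feasible, because costs are polyhedral for fixed $\sigma$ and potentials are bounded below. Keys have two useful properties.

**(P1)** The restriction of a canonical solution to a subset is canonical for the induced subproblem.

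**(P2)** Two canonical solutions cannot be changed nontrivially in a way that preserves the sum of potentials and the unordered pair of parents at each vertex, unless their total cost increases.

For (P2), observe that otherwise the sum of the two keys would not increase.

Given solutions $\pi,\pi'$, write $\Delta=\pi'-\pi$. We use two changes on a set $Y$. A *swap* exchanges the two solutions on $Y$. A *blend*, for equal parent functions, replaces them on $Y$ by $\pi+\theta\Delta$ and $\pi'-\theta\Delta$ for a small $\theta>0$. Both are analyzed by convexity:

**(P3)** Replacing $z,z'$ by two numbers between them with the same sum does not increase $\varphi_e(z)+\varphi_e(z')$.

**Types.** The *type* of a solution records $D$, $\sigma$, the sign of $\pi_v-\lambda$ at each customer, and the signs of $z-\ell(e)$ and $z-\ell(e)+u(e)$ for each used arc with potential difference $z$. The arc is *tight* if one of these two signs is zero.

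In a canonical solution, tight arcs tie every vertex to $\partial A$ or to a customer of potential $\lambda$. Otherwise its tight component could be shifted in both directions, contrary to (P2). Thus the type expresses each potential as a constant or as some $t_x$ plus a constant. Its *domain* is the set of $t$ for which these expressions give a solution of that type. Its cost is affine on this domain.

A list of $L$ such types defines an arrangement of $O(nL^2)$ hyperplanes. They come from the domain conditions and from pairwise comparisons of costs and potentials. For fixed $D$, the applicable type of least key is constant on every face; we call it the *winner*. If the list contains the canonical type at $t$, that type wins at $t$. In fixed dimension, the faces are polynomial in number and can be enumerated in polynomial time.

Let $L(A)$ count the canonical types over all $t$ and $D$. For bounded $|\partial A|$, we have two consequences.

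**(P4)** If $A$ is a disjoint union of mutually nonadjacent sets $A_i$ with $L(A_i)\le K$, then $L(A)\le(nK)^{O(1)}$. To see this, superimpose their arrangements.

**(P5)** For $v\in A$, we have $L(A)\le O(n)L(A\setminus\{v\})$. Only the parent of $v$ and boundedly many exit arcs and signs remain to be specified.

Now let $G[A]$ be connected, with $X=\partial A$ of bounded size, and fix $D$. Let $R$ be a tree of bridges of $G[A]$. For $v\in R$, let $A_v$ be the union of the components of $G[A]-V(R)$ adjacent to $v$. Suppose that all $L(A_v)\le K$.

A *cluster* is a subtree $C$ joined to the rest of $R$ by at most two edges. The outer ends of these edges are its *terminals*. Put $A_C=\bigcup_{v\in C}(\{v\}\cup A_v)$. For $t\in\mathbb R^X$, let $\mathcal L_C(t)$ be the set of canonical types on $A_C$. Here the exit arcs to $X$ are inherited from $D$, while the terminal potentials and the exit arcs to terminals vary freely.

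**Lemma 3.2.** *For every cluster $C$ and every $t$, we have $|\mathcal L_C(t)|\le(nK)^{O(1)}$.*

*Proof.* The case without terminals is trivial.

*One terminal $p$.* Let $S$ be the set of vertices joined to $p$ by used edges of $R$. These edges point away from a single vertex $o\in S$. Group the solutions by $o$ and, if $o\ne p$, by $\sigma(o)$.

Take two solutions in one group with $\pi_p<\pi'_p$. We claim that
$$S'\subseteq S\quad\text{and}\quad\pi_v\le\pi'_v\ \ (v\in S').\tag{2}$$
We proceed outward from $p$. Suppose the claim holds at $v$, and let $w\in S'$ be a next vertex. Put $Y=A_{C'}$, where $C'$ is the branch beginning at $w$.

If $w$ lies on the path from $p$ to $o$, both solutions use $vw$ in the same direction. Otherwise $\sigma'(w)=v$, and neither solution makes $w$ the parent of $v$. Lowering the potential of $v$ does not increase the key of any solution on $Y$ that uses $vw$, and leaves the other keys unchanged. By (P1), $\sigma(w)=v$. In either case, if $\pi_w>\pi'_w$, a swap on $Y$ contradicts (P2) and (P3). This proves (2).

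Within a group, consider $v\in S\setminus\{p\}$. The type on $A_v$ and the signs at $v$ that do not concern edges of $R$ depend only on the position of $\pi_v$ relative to $O(nK^2)$ values. A branch outside $S$ carries the best solution that does not use its connecting edge, which is independent of $\pi_p$. By (2), the group splits into $O(n^2K^2)$ classes. Within a class, the type is fixed except for the signs on edges of $R$ inside $S$.

In one class we have $\Delta_w\le\Delta_v$ for $v,w$ as above. Otherwise $\Delta_w>\Delta_v\ge0$, and a blend on $Y$ contradicts (P2) and (P3). So each potential difference is monotone in $\pi_p$, and the class has $O(n)$ types.

*Two terminals.* Let $P$ be the path of $R$ between them. If an edge $e$ of $P$ is unused, the solution splits into two solutions in $G-e$ with at most one terminal each. The preceding argument bounds their number.

Otherwise the edges of $P$ point away from one vertex $o$. Again group by $o$ and its parent. For an inner vertex $v$ of $P$, let $Y_v$ consist of $v$, $A_v$ and the sets $A_{C'}$ of the side branches at $v$. These branches have one terminal. Hence the part of the type on $Y_v$, apart from signs on $P$, is determined by the position of $\pi_v$ relative to $(nK)^{O(1)}$ values.

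Along $P$, the difference $\Delta$ cannot show $+,-,+$. If it did, we could swap the sets $Y_v$ along the maximal negative run containing the middle vertex. By Lemma 2.4, there are polynomially many position vectors. Fix one, and with it $\sigma$.

Suppose that the increments of $\Delta$ show $+,-,+$ on three edges. The maximum of $\Delta$ between the first two edges exceeds its minimum between the last two. Hence the maximum is positive or the minimum is negative. Blend the sets $Y_v$ on a maximal run attaining this extremum. On both edges of $P$ leaving the run, the two potential differences move toward each other. This contradicts (P2) and (P3). Lemma 2.4, applied to the increments of the potentials, now bounds the number of remaining sign patterns. □

**Lemma 3.3.** *Fix $b$ and $k\ge1$. If $|\partial A|\le b$ and $\mathrm{bd}(G[A])\le k$, then $L(A)\le n^{O(\log^k n)}$. If $G$ also excludes a fixed fan $\mathsf F_f$ as a minor, then $L(A)\le n^{O(1)}$.*

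*Proof.* By (P4), we may assume that $G[A]$ is connected. Choose $R$ so that its removal lowers the bridge-depth. Since $|\partial A_v|\le b+1$, induction on $k$ bounds $K$. For $k=1$, the sets $A_v$ are empty.

A cluster $C$ has *height* zero if $A_C$ has no neighbor in $X$. Otherwise its height is the least $i\ge1$ such that, for some $v\in C$, all components of $C-v$ are clusters of height less than $i$. The *$i$-profile* of $t$ is the tuple of lists $\mathcal L_C(t)$ over all clusters of height at most $i$. There is only one $0$-profile.

Fix an $i$-profile, and let $C$ have height $i+1$ with splitting vertex $v$. Superimpose the arrangements of $A_v$ and of the lists of the components of $C-v$. The coordinates are $t$, $\pi_v$ and the terminal potentials, so the dimension is at most $b+3$. By (P1), a canonical type on $A_C$ is determined by a face, $\sigma(v)$ and boundedly many exit arcs and signs. Thus a single list of $(nK)^{O(1)}$ types contains $\mathcal L_C(t)$ for all $t$ with the given profile.

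In the arrangement of this list, $\mathcal L_C(t)$ consists of the winners on those faces whose projections to $\mathbb R^X$ contain $t$. Eliminating at most two variables describes these projections by $(nK)^{O(1)}$ inequalities. There are $O(n^2)$ clusters. Hence each $i$-profile extends to at most $(nK)^{O(1)}$ different $(i+1)$-profiles. By Lemma 3.2, the exponent does not depend on $i$. If $R$ has height $H$, summing over $D$ gives
$$L(A)\le(nK)^{O(H+1)}.\tag{3}$$

Split a cluster with at most one terminal at a centroid. Split a cluster with two terminals at the vertex of the terminal path nearest to a centroid. The size halves within two rounds, so $H=O(\log n)$. This gives the first bound.

For the second, root $R$. Call $v$ *marked* if $\{v\}\cup A_v$ has a neighbor in $X$. Call it *essential* if it is marked or two of its child subtrees contain marked vertices. The essential vertices of a downward path have internally disjoint connections to $X$ that avoid the rest of that path. If $f$ of these end at the same vertex, we obtain $\mathsf F_f$. So the path has at most $bf$ essential vertices.

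Split each rooted subtree at the lowest common ancestor of its marked vertices, which is essential. The upper part has height zero, and the other parts are rooted subtrees. Hence $H\le bf$, and (3) gives the second bound. □

The types can be generated as follows.

**Algorithm 1** (solves the rectilinear problem when $\mathsf T_h$ is excluded)

**Step 1.** Compute a nice tree decomposition of bounded width, with $s$ in every bag and root bag $\{s\}$. Associate with each node the set $A$ of vertices that occur below it but not in its bag.

**Step 2.** Process the nodes from the leaves upward. At a join node, combine the types of the children in all pairs. When a vertex enters $A$, extend each type in all the ways described in (P5).

**Step 3.** At each node, discard the candidates in which some vertex is not tied. For each $D$, keep only the winners of the arrangement.

**Step 4.** At the root, return the winner for $t_s=0$. If there is none, report infeasibility.

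By (P1), the candidates include all canonical types, so Step 3 keeps exactly these. The running time is polynomial in $I$ and $\max_A L(A)$, which Lemmas 2.2 and 3.3 bound.

If $G$ has a feedback vertex set of bounded size, keep it in the bags until the end. Then $G[A]$ is a forest, of bridge-depth at most one, except in boundedly many final steps covered by (P5). We conclude

**Theorem 3.4.** *If a fixed triangle chain is excluded as a minor, the rectilinear problem is solvable in time $2^{(\log n)^{O(1)}}I^{O(1)}$. For bounded feedback vertex number, the time is $n^{O(\log n)}I^{O(1)}$.*

### 3.3. The problem under the rectilinear norm: a polynomial algorithm

Let $G$ exclude $\mathsf T_h$, $\mathsf S_h$ and $\mathsf B_h$. Large fans may still occur, so Lemma 3.3 does not give polynomial lists. Instead of storing whole cost functions, we shall locate their convex breakpoints.

Root the block decomposition at $s$, counting bridges as blocks. For a block $\beta$, let $\mathrm{top}(\beta)$ be its vertex nearest to $s$. Its *children* are the blocks whose tops are its other vertices. Let $G_\beta$ be the union of $\beta$ and its descendants.

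The *rank* of $\beta$ is zero if $G_\beta$ has no $\mathsf F_{2h}$ minor. Otherwise it is $\max\{1,r_1,r_2+1\}$, where $r_1\ge r_2$ are the two largest ranks of its children. Missing ranks count as zero. A block of positive rank has at most one child of the same rank. Following such children from $\beta$ gives a chain of blocks, whose union $W$ we call the *spine* of $\beta$.

**Lemma 3.5.** *All ranks are at most $h+1$. Moreover, there is a constant $q=q(h)$ such that every path in a spanning tree of a spine has at most $q$ vertices of tree degree at least three.*

*Proof.* Suppose $\beta$ has rank at least $j+2$. We claim that $G_\beta-\mathrm{top}(\beta)$ contains a minor model of the binary tree of height $j$ with copies of $\mathsf F_h$ at its leaves, whose root set is adjacent to $\mathrm{top}(\beta)$.

For $j=0$, some child $\gamma$ has positive rank. Take a model of $\mathsf F_{2h}$ that covers $G_\gamma$. Merge its hub with the branch set containing $\mathrm{top}(\gamma)$ and with $\beta-\mathrm{top}(\beta)$. At least $h$ consecutive rim sets remain. For $j>0$, the last block of the spine has two children of rank at least $j+1$. Join their models through the root set $W-\mathrm{top}(\beta)$. This proves the claim, and $j=h$ gives the bound on ranks.

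A spine has fewer than $h$ two-connected blocks, since it excludes $\mathsf T_h$. Suppose the second assertion fails. Then some two-connected block contains a path $P$ and an arbitrarily large matching from $P$ to vertices outside $P$, which we call teeth. Note that a ladder with $2h+1$ rungs has a $\mathsf T_h$ minor, obtained after contracting alternate rungs.

Suppose many teeth lie in one component of the block minus $P$. Take a minimal tree connecting them there. If it has at least $h$ leaves, contracting its interior gives $\mathsf S_h$. Otherwise one of its paths contains many teeth, and the Erdős–Szekeres theorem gives a long ladder.

In the remaining case, teeth lie in many components. Each such component joins its matched vertex of $P$ to a second vertex of $P$, and any pair arises at most twice. If many pairs share a vertex, then $h$ of them have their other ends on the same side of it, giving $\mathsf S_h$. Otherwise many pairs are disjoint. By Ramsey's theorem, many of these are mutually separated, mutually nested or mutually crossing. The first case gives $\mathsf T_h$, and the other two give a long ladder. Every case is a contradiction. □

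Let $g_\beta(x)$ be the optimal cost on $G_\beta-\mathrm{top}(\beta)$, without exit arcs, when the top has potential $x$. It is a minimum of finitely many polyhedral convex functions. By induction on rank, we construct in polynomial time:

(i) a polynomial procedure returning $g_\beta(x)$ and an optimal solution for rational $x$;

(ii) a finite set $K_\beta$ such that, on each interval of $\mathbb R\setminus K_\beta$, the function $g_\beta$ is either finite and concave or identically infinite.

For rank zero, apply Algorithm 1 to $G_\beta$ with its top in the role of $s$. By the second bound in Lemma 3.3, this describes $g_\beta$ explicitly in polynomial time.

For positive rank, consider the spine $W$. For $v\ne\mathrm{top}(\beta)$, let $g_v$ be the sum of the functions $g_\gamma$ over blocks outside $W$ with top $v$. If $v$ is a customer, set $g_v(x)=\infty$ for $x>\lambda$. Induction supplies evaluation procedures and sets $K_v$ as in (ii). It remains to solve (1) on $W$ with vertex costs $g_v$ and top potential $x$.

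Consider the solution of least key. Its *anchors* are the top and the vertices with $\pi_v\in K_v$. Every tight component contains an anchor. Otherwise its cost would be concave under small shifts, contrary to (P2).

By Lemma 3.5, each vertex is therefore reached from an anchor through at most $q+1$ tight paths whose inner vertices have tree degree two and are not anchors. The arcs of each such path point away from one of its vertices.

Fix a path $v_0,\dots,v_j$ with such an orientation. Call a sequence of potentials *admissible* if all arcs are tight and each inner vertex has $\pi_v\notin K_v$ and $g_v(\pi_v)<\infty$. Its cost is the sum of the arc costs and inner vertex costs. Call it *efficient* if it also has the least key among all real sequences with the same end values. The tight paths above carry efficient sequences, and prefixes of efficient sequences are efficient.

**Procedure Ext** (lists a superset of the efficient sequences with a given first value)

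Start with the first value, and perform these steps for each successive edge.

**Step 1.** Extend each listed sequence in the at most two tight ways. Keep the admissible extensions.

**Step 2.** Look for a pair $\pi,\pi'$ to which one of the following changes applies.

- If $\Delta$ takes both signs, swap the sequences on the first maximal run of constant nonzero sign.
- Suppose $\pi\le\pi'$, their inner values lie in the same intervals of $\mathbb R\setminus K_v$, and $\Delta$ decreases on one edge and increases on a later edge. Between these edges, lower $\pi$ and raise $\pi'$ by $\theta$. Here $\theta$ is half the minimum of the absolute values of these two increments and the distances of the affected potentials from their sets $K_v$.

**Step 3.** Delete a member of the pair whose key is improved by the change, and leave the other as it was. Repeat Steps 2 and 3 until no pair qualifies.

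Both changes preserve the end values. Neither increases the total arc cost, by (P3). The first preserves the total vertex cost, and the second does not increase it, by concavity. Both sequences change, so at least one key strictly decreases. Thus Step 3 is always possible and never deletes an efficient sequence.

The surviving sequences form a chain in the coordinatewise order. They therefore have at most $1+\sum_v|K_v|$ different vectors of intervals. For a fixed vector, their increments satisfy the hypothesis of Lemma 2.4, and each increment has at most two possible values. Hence the lists have polynomial size, and Procedure Ext is polynomial.

Now start with the candidate potentials $K_v$ at each $v$ and $x$ at the top. In one round, apply Procedure Ext to every oriented simple path of $W$ not having the top as an inner vertex, and to every candidate at its first vertex. Add the resulting end values to the candidates at its last vertex. By Lemma 2.2, $q+1$ rounds take polynomial time. They produce all potentials of the solution of least key, so Lemma 2.3 gives (i).

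For (ii), run the same rounds without the initial candidate $x$, and let $K_\beta$ be the resulting list at the top. Suppose $x\notin K_\beta$ and $g_\beta(x)<\infty$. Then the tight component of the top contains no other anchor. Shifting it gives a concave upper bound on $g_\beta$ near $x$ that is exact at $x$. Since $g_\beta$ is lower semicontinuous and piecewise linear, it is continuous at $x$ and has no convex breakpoint there. Its finite domain is closed and has no boundary point outside $K_\beta$. This proves (ii).

The recursion has depth at most $h+1$, so all running times and encoding lengths remain polynomial. The optimal cost is the sum of $g_\beta(0)$ over the blocks with top $s$. We have proved

**Theorem 3.6.** *For fixed $h$, the rectilinear problem is polynomial on graphs having none of $\mathsf T_h$, $\mathsf S_h$ and $\mathsf B_h$ as a minor.*

## 4. LOWER BOUNDS

### 4.1. The problem on triangle chains and planar graphs

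**Theorem 4.1.** *Under either cost, the problem is $\mathcal{NP}$-hard on triangle chains and strongly $\mathcal{NP}$-hard on planar graphs.*

*Proof.* Take a Partition instance $a_1,\dots,a_h$ with sum $2A$ [8]. Place $s$ and a single customer at the ends of $\mathsf T_h$, and let $\lambda=A$.

For the rectilinear cost, give the direct edge of triangle $i$ the data $\ell=u=2A+1$ and $c=a_i/(2A+1)$. Make its detour unmodifiable, of total length $a_i$. Crossing the triangle contributes at least $a_i$ to length plus cost. Equality holds only for the pairs $(a_i,0)$ and $(0,a_i)$. So budget $A$ suffices exactly when a partition exists.

For the Hamming cost, put $\rho=A+1$. The direct edge has length $\rho+a_i$ and cost $2$. The detour edges have length $\rho$ and costs $1$ and $1+a_i$. Every edge on the route must be modified. So budget $2h+A$ suffices exactly when a partition exists.

Finally, $\ell=u=c=1$ and $\lambda=0$ give the Steiner tree problem with unit lengths under either cost. This is $\mathcal{NP}$-hard on grids, because the rectilinear Steiner tree problem is strongly $\mathcal{NP}$-hard [8]. □

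### 4.2. The problem on subdivided fans

From now on, the cost is rectilinear. We reduce from the following *digit problem*. Given $m,N\ge2$ and tables $\chi_{ij}$ with values in $\{0,1\}$, decide whether some $d\in\{0,\dots,N-1\}^m$ satisfies
$$\chi(d):=\sum_{i<j}\chi_{ij}(d_i,d_j)=0.$$

Under ETH, 3-coloring a graph on $\nu$ vertices cannot be done in time $2^{o(\nu)}$ [10]. Dividing the vertices into groups turns it into a digit problem with $m=\lceil\sqrt\nu\,\rceil$ and $N=3^m$. A reduction running in time $2^{O(m)}N^{O(1)}$ then produces instances of size $2^{O(\sqrt\nu)}$. It therefore rules out time $I^{o(\log I)}$.

Both reductions use the concave function
$$Q(w)=\min_{d\in\{0,\dots,N-1\}}\left(d^2/2-dw\right).$$
A digit $d$ attains this minimum whenever $|w-d|\le1/2$.

**Lemma 4.2.** *Let $z_1,\dots,z_p$ range over compact intervals, and put $S_i=z_1+\dots+z_i$ and $T=S_p$. Let $\Phi$ be a sum of convex functions of single variables and concave functions of forms $S_i-aT$ with $a<1$. Suppose all these functions are piecewise linear and given explicitly with rational data. In polynomial time, one can construct an instance on a minor of a subdivided fan whose optimal cost is $\min\Phi$ plus a known constant.*

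*Proof.* Each concave function is an affine function plus terms $w\min\{0,S_i-aT-b\}$ with $w>0$. Up to an affine function, such a term equals
$$\min\{w(\alpha-T+S_i),\ w'(\alpha'-T)\},\tag{4}$$
where $w'=(1-a)w$ and $w'\alpha'=w(\alpha+b)$. Take $\alpha$ so large that both entries are always positive.

Absorb all affine parts into the convex functions. Make these nondecreasing by adding a large multiple of $T$. Compensate with one more term (4), having $i=a=b=0$.

Build a path from $s$ to the hub with consecutive segments for $z_p,\dots,z_1$. A segment has one edge for each linear piece of the corresponding convex function. The width of the piece is the length and bound of the edge, and its slope is the unit cost. The total reduction of segment $i$ represents $z_i$ minus its lower limit. Up to constants, the junction of segments $i+1$ and $i$ is then at distance $S_i-T$ from $s$, and the hub is at distance $-T$.

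For each term (4), add a customer adjacent to this junction and to the hub, with unit costs $w$ and $w'$. Choose the lengths so that the two routes need reductions $\alpha-T+S_i$ and $\alpha'-T$, and choose bounds that permit these reductions. For large $\lambda$, these edges always remain longer than $\lambda/2$, so no feasible route uses two of them. The customer therefore costs exactly (4). After splitting junctions with unmodifiable edges of length zero, the graph is a minor of a subdivided fan. □

**Theorem 4.3.** *Under ETH, the rectilinear problem on minors of subdivided fans cannot be solved in time $I^{o(\log I)}$.*

*Proof.* We build a sequence of variables and concave terms. For each term, $S$ denotes the sum of the variables preceding it in the final sequence, and $T$ is the sum of all variables. The variables of *level* $k$ will be scaled copies of the digit $d_k$. Put
$$M=3^m(m^2+2),\qquad \varepsilon=\frac1{8MN},\qquad \tau_1=1,\qquad\tau_{k+1}=\varepsilon^{k+1}\tau_k.$$
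A term may *demand* a value $a$ from level $k$. This means that the level should contribute $a\tau_kd_k$ to its sum $S$.

*Tests.* Start with two terms for each pair $i<j$, both with argument $w=NS/\tau_{m+1}$. They demand $\tau_{m+1}/\tau_i$ from level $i$, respectively $\pm\tau_{m+1}/(N\tau_j)$ from level $j$, and zero from the other levels. Their intended arguments are $Nd_i\pm d_j$.

The first term interpolates $\chi_{ij}(\lfloor w/N\rfloor,w\bmod N)-w^2$ at $0,\dots,N^2-1$. The second interpolates $-w^2$ at $-N,\dots,N^2$. Both have nonpositive second differences, and we extend them to concave functions on $\mathbb R$.

Let $E_{m+1}$ be the sum of all these terms and of $2N^2d_i^2+2d_j^2$ over all pairs. Throughout this proof, squares of single variables are interpolated at the integers. If all demands are met and $d$ is integral, then $E_{m+1}=\chi(d)$.

*Levels.* A level-$k$ term of sign $\pm$ is
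$$Q\big((T\pm\varepsilon^{-k}S)/\tau_k\big).\tag{5}$$
It demands $\mp\varepsilon^k$ from each level $j<k$. A level-$k$ *move* with coefficient $\gamma\ne0$ consists of three consecutive items:

- a term of sign $-\operatorname{sgn}\gamma$;
- a variable $\gamma\tau_kx$, with label $x\in[0,N-1]$ and cost $|\gamma|\varepsilon^{-k}x^2/2$;
- a term of sign $\operatorname{sgn}\gamma$.

For $k=m,\dots,1$, scan the existing sequence. Before each existing term, insert a move that brings the running sum of level-$k$ coefficients to its demand. At the end, append a move that returns this sum to zero. Omit moves with zero coefficient, and let $\mu$ be the number of moves.

Next append a *closing term* (5) of sign minus, multiplied by $\omega=2\mu/(\varepsilon^{-k}-1)$. Finally append the *main variable* $\tau_kd_k$, with label $d_k\in[0,N-1]$ and cost
$$\Big(\mu+\frac\omega2+\frac{\varepsilon^{-k}}2\sum_{\text{moves}}|\gamma|\Big)d_k^2.$$
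Let $E_k$ be the sum of all terms and costs introduced at level $k$. One level turns $t$ terms into at most $3t+3$ terms. So there are at most $M$ terms and at most $M$ variables.

*Evaluation.* Take integer labels. Call level $k$ *consistent* if all its labels equal $d_k$. A consistent level meets all demands and contributes $\tau_kd_k$ to $T$.

Suppose the levels below $k$ are consistent. Their contributions then cancel in (5). Let $T'$ be the sum of the variables of levels at least $k$, other than the main variable of level $k$. Every demand on level $k$ has absolute value at most $\varepsilon^{k+1}$. Hence each variable in $T'$ has absolute value at most $2N\tau_{k+1}$. Every argument in (5) therefore differs from $d_k$ by at most
$$\frac{4MN\tau_{k+1}}{\varepsilon^k\tau_k}=\frac12,$$
and $d_k$ attains the minimum defining $Q$. The two terms of a move add up to
$$-d_k^2-2d_kT'/\tau_k-|\gamma|\varepsilon^{-k}d_kx.$$
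All variables in $T'$ precede the closing term, which equals $-\omega d_k^2/2+2\mu d_kT'/\tau_k$. Adding the convex costs gives
$$E_k=\frac{\varepsilon^{-k}}2\sum_{\text{moves}}|\gamma|(x-d_k)^2.\tag{6}$$

Put $\Phi=\sum_{k=1}^{m+1}\Gamma^{m+1-k}E_k$. This function is concave on each unit box of labels, so its minimum is attained at integer labels. If all levels are consistent, then $\Phi=\chi(d)$.

Otherwise, consider the first inconsistent level $k$. By (6), the earlier $E_j$ vanish and $E_k\ge\min|\gamma|/2$. All $|E_j|$ have an explicit bound of polynomial encoding length. We can thus choose $\Gamma$, of polynomial encoding length, so that $\Phi\ge1$ in this case.

Hence $\min\Phi\le0$ exactly when the digit problem is solvable. Lemma 4.2 completes a reduction of size $2^{O(m)}N^{O(1)}$. □

### 4.3. The problem on fan trees

We use rooted trees with fans attached at their hubs. Every such graph is a minor of some $\mathsf B_h$.

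Call $f:\mathbb R\to\mathbb R$ *realizable* if, for every rational $\xi>0$, there are such a network and a number $\mu$ with the following property. For $|x|\le\xi$, the least cost of bringing all customers within distance $\mu-x$ of the root is $f(x)$ plus a known affine function. The number of vertices must not depend on $\xi$.

A single edge to a customer realizes $|x|$. An unmodifiable edge above the root increases $\mu$. A pendant customer increases the slope of the affine part by any desired amount. By scaling costs and identifying roots, we can realize nonnegative combinations of realizable functions.

**Lemma 4.4.** *Let $\Lambda\subseteq[0,1]$ be finite and nonempty. Suppose $Z$ is realizable, vanishes on $\Lambda$ and satisfies $Z\ge\operatorname{dist}(\cdot,\Lambda)$. For a convex piecewise linear $\psi:\mathbb R\to\mathbb R$ with $p$ pieces, the function $\min_{a\in\Lambda}\psi(x-a)$ is realizable with $p+O(1)$ additional vertices.*

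*Proof.* Let $L$ be a Lipschitz constant of $\psi$. For $|x|\le\xi$, the required function equals
$$\min_{|z|\le\xi+1}\big(\psi(z)+LZ(x-z)\big).$$
Realize $LZ$ on the range $2\xi+1$ with affine slope $\alpha\ge L$. As in Lemma 4.2, put a path above its root that represents the nondecreasing convex cost $\psi(z)+\alpha z$. The linear terms add up to $\alpha x$. □

**Lemma 4.5.** *Consider a layered acyclic digraph with arc weights $\alpha_e+\beta_ex$ and a path from its source to its sink. Its shortest path value is realizable by a minor of a fan, of polynomial size.*

*Proof.* By scaling, assume $|x|\le1/4$. Let the layers be $0,\dots,H$, with node numbers in $\{1,\dots,J\}$. Give the source number $J$ and the sink number $1$.

Draw an unmodifiable rim along the real line. For $0\le j\le J$, put customer $(i,j)$ at $iL+jg_i$. Here $L$ is a large even integer, and $g_i$ alternates between $2$ and $2(J+1)$. In the outer layers, keep only $(0,J)$ and $(H,0)$.

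An arc $e$ from node $j$ of layer $i$ to node $j'$ of layer $i+1$ corresponds to the interval from customer $(i,j)$ to customer $(i+1,j'-1)$. Let $r_e$ be its half-length, and attach a spoke at its midpoint. Distinct intervals between these two layers have distinct integer midpoints.

For a small $\delta>0$, put $y_e=(r_e+\delta\alpha_e)/(1+\delta\beta_e)$. Give the spoke length $\mu-r_e+y_e$, bound $y_e+1/4$ and unit cost $1+\delta\beta_e$, where $\mu$ is large. When unmodified, it serves nobody, and it can never serve a customer outside its interval. Serving customers up to distance $r$ from its midpoint costs
$$r+x+\delta\big(\alpha_e+\beta_e(x+r-r_e)\big).\tag{7}$$
Choose $\delta$ so that the last terms, over all spokes, have total absolute value below $1/4$.

Customers $(i,J)$ and $(i+1,0)$ can be served only by spokes between these two layers. Each spoke in use needs $r=L/2\pm O(J^2)$. For large $L$, an optimal solution therefore uses exactly one spoke between any two consecutive layers.

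Let its extreme customers be at $a_i$ and $b_i$. Then $2r\ge b_i-a_i$ and $a_{i+1}\le b_i+g_{i+1}$. Summing gives a constant lower bound on the sum of the radii. It is attained exactly when each spoke serves its own interval and the corresponding arcs form a path. Otherwise it is exceeded by at least one. By (7), the optimal cost is an affine function plus $\delta$ times the shortest path value. Finally, divide all costs by $\delta$. □

**Theorem 4.6.** *Under ETH, the rectilinear problem on minors of fan trees cannot be solved in time $I^{o(\log I)}$.*

*Proof.* Now put $\tau_k=(8N)^{-k}$ and
$$\Lambda_k=\Big\{\sum_{j\le k}\tau_jd_j:\ d_j\in\{0,\dots,N-1\}\Big\},\qquad \Omega_k=\Lambda_{k-1}+\tau_k[-1,N].$$
The intervals forming $\Omega_k$ are disjoint, and $\Omega_{k+1}\subseteq\Omega_k$. A point $x\in\Omega_k$ determines $d_1,\dots,d_{k-1}$ and the numbers
$$w_j=\Big(x-\sum_{i<j}\tau_id_i\Big)\Big/\tau_j\qquad(j\le k).$$
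For $j<k$, we have $|w_j-d_j|\le1/8$.

*Reading the digits.* We describe a layered digraph as a program. It has an integer register $b$, initially zero, and charges costs to accounts $E_1,\dots,E_{m+1}$. A level-$j$ *bracket* performs five steps:

1. Run $\mathrm{Mul}_j(-1)$.
2. Choose an opening label $a\in\{0,\dots,N-1\}$, charge $a^2/2-ax/\tau_j$ to $E_j$, and add $a$ to $b$.
3. Run $\mathrm{Mul}_j(2)$.
4. Choose and charge a label $a'$ in the same way, and subtract it from $b$.
5. Run $\mathrm{Mul}_j(-1)$.

The routine $\mathrm{Mul}_j(\theta)$ runs one bracket of each level $i<j$. When one of these opens with label $a$ at register value $b$, it also charges $\theta ba\tau_i/\tau_j$ to $E_j$.

A level-$j$ bracket chooses $2\cdot4^{j-1}$ labels in total. Its states therefore form a layered digraph of size $2^{O(j)}N^{O(1)}$. We weight account $E_j$ by $\Gamma^{m+1-j}$.

Suppose that, for every $i<j$, all level-$i$ labels equal $d_i$. Then the brackets of these levels restore the register. The three calls in a level-$j$ bracket have total multiplier
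$$-b+2(b+a)-(b+a-a')=a+a'.$$
Hence $E_j$ is the sum of $a^2/2-aw_j$ over all level-$j$ labels $a$. If $|w_j-d_j|\le1/8$, a label other than $d_j$ increases this sum by at least $3/8$. As in Theorem 4.3, a large $\Gamma$ excludes a first incorrect level. By Lemma 4.5, one level-$k$ bracket thus gives a realizable function equal on $\Omega_k$ to
$$\sum_{j\le k}\kappa_jQ(w_j),\tag{8}$$
with known coefficients $\kappa_j>0$.

For a second program, take each pair $i<j$ in turn. Run a level-$i$ bracket and store its opening label in another register. Then run a level-$j$ bracket and charge $\chi_{ij}$ of the two opening labels to $E_{m+1}$. For $x\in\Lambda_m$, all labels are forced. We obtain a realizable function equal on $\Lambda_m$ to
$$\chi(d)+\sum_{j\le m}\kappa'_jQ(w_j),\qquad\kappa'_j\ge0.\tag{9}$$

*Forcing $x$ into $\Lambda_m$.* We construct realizable functions $Z_k\ge\operatorname{dist}(\cdot,\Lambda_k)$ that vanish on $\Lambda_k$, starting from $Z_0=|x|$.

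Once $Z_{j-1}$ is available, every convex piecewise linear function of $w_j\in[-1,N]$ agrees on $\Omega_j$ with a realizable function. Indeed, extend it steeply outside this interval and apply Lemma 4.4.

Add to (8) such realizations of $-\kappa_jQ(w_j)$ for $j<k$ and of $\kappa_kq(w_k)$, where $q$ interpolates $w^2/2$ at the integers. On $[-1,N]$,
$$q(w)+Q(w)=\tfrac12\operatorname{dist}(w,\{0,\dots,N-1\}).$$
After scaling, we have a realizable $f$ equal to $\operatorname{dist}(\cdot,\Lambda_k)$ on $\Omega_k$. Lemma 4.4 also realizes $\operatorname{dist}(\cdot,\Omega_k)$. If $L$ is a Lipschitz constant of $f$, then
$$Z_k=f+(L+1)\operatorname{dist}(\cdot,\Omega_k)$$
has the required properties.

This step uses one new fan and at most two copies of each earlier $Z_j$. Hence $Z_m$ needs $2^{O(m)}N^{O(1)}$ vertices. The Lipschitz constants come from the explicit functions above and not from the earlier $Z_j$. So the encoding lengths satisfy the same bound.

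Finally, cancel the terms $\kappa'_jQ(w_j)$ in (9) in the same way. Add $Z_m$ multiplied by a Lipschitz constant of the result. This gives a realizable function whose minimum is attained on $\Lambda_m\subseteq[0,1]$ and equals $\min_d\chi(d)$.

Realize it for $|x|\le1$ with affine slope $\alpha\ge0$. Join $s$ to its root by an edge with $\ell=u=1$ and $c=\alpha$, and put $\lambda=\mu$. The optimal cost is $\min_d\chi(d)$ plus a known constant. □

Theorems 3.1, 3.4, 3.6, 4.1, 4.3 and 4.6 together prove Theorem 2.1.

## 5. CONCLUSION

We have classified both reverse selective center models on all minor-closed classes, under the rectilinear cost and the uniform-bound Hamming cost.

The networks proposed in [5] are special cases. Minors of unicyclic graphs have at most one cycle, and minors of wheels become unions of paths after deleting at most two vertices. Both classes therefore fall under case (a). Cacti include all triangle chains and have treewidth at most two, so they fall under case (c).

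Deleting the hub of a subdivided fan leaves a tree. Theorems 3.4 and 4.3 therefore show that, under ETH, $I^{\Theta(\log I)}$ is the optimal running time for the rectilinear problem for every fixed positive bound on the feedback vertex number. No class in case (b) is $\mathcal{NP}$-hard under ETH, since satisfiability would then be solvable in quasi-polynomial time. The digit problem contains Multicolored Clique, which is W[1]-hard in the parameter $m$ [6]. Hence the weaker assumption $\mathrm{FPT}\ne\mathrm{W}[1]$ already excludes polynomial algorithms for the rectilinear problem in case (b).

Several questions remain open. For general classes in case (b), our upper and lower bounds leave a gap in the power of $\log n$ in the exponent. The exponents in case (a) are large, and practical algorithms for particular networks would be useful. Our lower bounds for cases (b) and (c) use selected customers and nonuniform costs, so the classification may differ when all vertices are customers or all costs are equal.
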